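\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{A Global Optimization Method and a Matching Conditional Lower Bound for Non-Convex QCQP Problems with Few Negative Eigenvalues and Few Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a quadratic function over the unit ball of $\R^n$ subject to $p$ quadratic inequalities, linear ones included. The data are normalized and given in d.c.\ form with concave parts of total rank $r$; for the spectral splitting, $r$ is the total number of negative eigenvalues. Known global methods have a cost of order $\epsilon^{-r/2}$ in the tolerance, or a cost polynomial in $n$ whose degree grows with $p$. We give a deterministic algorithm that finds an $\epsilon$-feasible, $\epsilon$-optimal point in
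$$(p+r+\log(1/\epsilon))^{O(p)}\,L^{O(1)}$$
bit operations, where $L$ is the input length and its exponent is an absolute constant. If the constraints are convex and a Slater point is supplied, the output can be made exactly feasible, and the Slater margin enters only through its logarithm. We then show that minimizing $t-y^2$ subject to $p$ convex quadratic constraints is W[1]-hard in $p$. Under the Exponential Time Hypothesis, the exponent $O(p)$ above cannot be replaced by $o(p)$, even with one negative eigenvalue and convex constraints.
\end{abstract}

\section{Introduction}
This paper concerns quadratically constrained quadratic programs of the form
$$
({\rm QCQP})\left\{
\begin{aligned}
\phi^*=&\min~f_0(x)\\
&~{\rm s.t.}~~f_i(x)\leq0,~i=1,\dots,p,\qquad \|x\|\leq1,
\end{aligned}\right.
$$
where $x\in\R^n$, $p\geq1$, the feasible set is nonempty, and
\begin{equation}\label{dc}
f_i(x)=x^TP_ix-\|C_ix\|^2+q_i^Tx-d_i,\qquad P_i\succeq0,\quad C_i\in\R^{r_i\times n},\quad i=0,\dots,p.
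\end{equation}
We put $r=r_0+\dots+r_p$. Norms are Euclidean for vectors and spectral for matrices. The data are rational, have total binary length $L$, and are scaled so that
\begin{equation}\label{norm}
\|P_i\|+\|C_i\|^2+\|q_i\|+|d_i|\leq1,\qquad i=0,\dots,p.
\end{equation}
Any problem with a known bound on its feasible set can be scaled in this way. For $0<\epsilon\leq1/2$ we write $\ell=\lceil\log_2(1/\epsilon)\rceil$, and we call $x$ an \emph{$\epsilon$-solution} if
$$f_0(x)\leq\phi^*+\epsilon,\qquad f_i(x)\leq\epsilon~~(i=1,\dots,p),\qquad\|x\|^2\leq1+\epsilon.$$

If (\ref{dc}) is the spectral splitting used in \cite{Luo,Zhang}, then $r_i$ is the number of negative eigenvalues of $f_i$. We regard the splitting as part of the input. Irrational spectral factors can be rounded beforehand, with $d_i$ increased by the rounding error, at the price of a constant factor in $\epsilon$. Problems with few constraints include the trust-region subproblem, the Celis--Dennis--Tapia (CDT) problem, and their extensions to several ellipsoids.

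Two lines of research give global guarantees. The first assumes that the constraints are convex and that $r$ is small. For fixed $r$, Vavasis \cite{Vavasis} solved the linearly constrained case with $O(\epsilon^{-r/2})$ convex subproblems, and Luo et al.\ \cite{Luo} obtained the same order for convex quadratic constraints. Del Pia \cite{DelPia} recently treated mixed-integer problems in the Turing model. Zhang, Gao, Liu and Huang \cite{Zhang}, whose paper is our starting point, work in an outcome space where the objective becomes $y_0-\sum_{i=1}^ry_i^2$. They branch on simplices and state an iteration bound of order $\epsilon^{-r}$. Their method is designed so that every $n$-dimensional computation is convex and the non-convex search takes place in a small space. They close by asking for efficient global algorithms for more general quadratic programs.

When the number of linear constraints is unrestricted, a bound polynomial in $\log(1/\epsilon)$ is impossible unless ${\rm P}={\rm NP}$, because the problem is NP-hard for $r=1$ \cite{PV}. It is also W[1]-hard in $r$ \cite{KKW}, and even computing a KKT point is CLS-complete for $r=2$ \cite{KPP}. All these reductions use a number of constraints that grows with the input.

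The second line of research fixes $p$ and ignores $r$. Barvinok \cite{Barvinok}, Grigoriev and Pasechnik \cite{GP} and Bienstock \cite{Bienstock} showed that a fixed number of quadratic constraints can be handled in polynomial time; in particular, $\epsilon$-solutions can be found in time polynomial in $L$ and $\log(1/\epsilon)$. Here the dimension is raised to a power that grows with $p$, as in the bound $n^{O(p)}$ of \cite{GP}. Already for the CDT problem, the eigenvalue method of Sakaue et al.\ \cite{SNTI} costs $O(n^6)$.

We ask what happens when both $r$ and $p$ are small. Can the separation sought in \cite{Zhang}, between large convex computations and a small non-convex search, be achieved at a cost polylogarithmic in $1/\epsilon$? If so, how must the cost depend on $p$? We prove the following.

\begin{itemize}
\item An $\epsilon$-solution of QCQP can be computed in $(p+r+\ell)^{O(p)}L^{O(1)}$ bit operations (Theorem \ref{main}). The constraints may be non-convex. If they are convex and a Slater point is given, an exactly feasible point can be returned (Corollary \ref{feas}). For fixed $p$ and $r$, the number of arithmetic operations spent on $n$-dimensional objects can be made linear in the number of nonzero data entries, up to a factor $\epsilon^{-1/2}\ell^{O(p)}$ (Corollary \ref{sparse}).
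\item Minimizing $t-y^2$, the outcome-space objective of \cite{Zhang} with $r=1$, subject to $p$ convex quadratic constraints is W[1]-hard in $p$ (Theorem \ref{hard}). Under the Exponential Time Hypothesis (ETH), it cannot be done in time $\psi(p)L^{o(p)}$ for any computable function $\psi$. Under ETH, the exponent of our algorithm therefore has the optimal order (Corollary \ref{tight}), as does the exponent in $n^{O(p)}$, already for one negative eigenvalue.
\end{itemize}
Thus, for fixed $r$ and under ETH, an exponent proportional to $p$ is unavoidable, but it need only be applied to the number of digits requested and not to the dimension. To our knowledge both results are new. Every linear inequality, including a sign constraint, counts towards $p$. The algorithm is therefore of no use for the instances in \cite{Zhang} that have many non-redundant linear constraints, as one must expect from \cite{PV}.

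Several ingredients are borrowed. Logarithmic parameter grids and truncated Neumann series are standard in the reduced basis theory of coercive equations \cite{MPT,BC}. The diagonal perturbation in Lemma \ref{param} follows \cite{GP}. Encoding many discrete choices in one point of the unit circle goes back to Plaisted \cite{Plaisted}. The main new device in the lower bound is a system of three convex quadratic inequalities that forces arbitrarily many variables to be the powers of a given point of the circle.

Section \ref{s2} constructs a low-dimensional inner approximation of QCQP. Section \ref{s3} presents the algorithm and its complexity. Section \ref{s4} proves the lower bound, and Section \ref{s5} concludes.

\section{Inner approximation}\label{s2}
In this section we show that it suffices to search a few polynomial families of points, whose number and degree do not depend on $n$. We first fix the notation.

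The ball is written as $f_{p+1}(x):=\frac12(\|x\|^2-1)\leq0$. This function has the form (\ref{dc}) with $P_{p+1}=\frac12I$, $q_{p+1}=0$ and no concave part, and it satisfies (\ref{norm}). Let $\mathcal I=\{0,\dots,p+1\}$ and $m=p+2$. Fix a tolerance $\delta\in(0,1/8]$ and a level $\gamma\in[-1,1]$, and put
$$g_0=f_0-\gamma,\qquad g_i=f_i~~(i\geq1),\qquad J=\lceil\log_2(4m/\delta)\rceil,\qquad K=5J.$$
By (\ref{norm}), for every $i\in\mathcal I$,
\begin{equation}\label{bounds}
|g_i(x)|\leq3~~\text{if }\|x\|^2\leq2,\qquad\|\nabla g_i(x)\|\leq4~~\text{if }\|x\|\leq2.
\end{equation}
For $u\in\R^{\mathcal I}$, define
$$H(u)=\sum_{i\in\mathcal I}u_iP_i,\qquad B=[\,q_0,\dots,q_p,C_0^T,\dots,C_p^T\,]\in\R^{n\times(r+p+1)}.$$

\begin{lemma}\label{centre}
If $\gamma\geq\phi^*$, then there are $\hat x\in\R^n$, $u\in\R^{\mathcal I}$ and $z\in\R^{r+p+1}$ such that
$$g_i(\hat x)<\delta~\text{ and }~u_i\geq1\quad(i\in\mathcal I),\qquad\sum_{i\in\mathcal I}u_i\leq2^J,\qquad H(u)\hat x=Bz.$$
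\end{lemma}
\begin{proof}
Let $x^*$ be an optimal solution of QCQP, and set
$$h_i(x)=g_i(x)+\|C_i(x-x^*)\|^2-\delta,\qquad i\in\mathcal I.$$
Then $\nabla h_i(x)=2P_ix-2C_i^TC_ix^*+q_i$, so $h_i$ is convex. Also $h_i(x^*)\leq-\delta$. The open set $\Omega=\{x:h_i(x)<0,~i\in\mathcal I\}$ is therefore nonempty. On $\Omega$ we have $g_i<\delta$ for all $i$, and in particular $\|x\|^2<1+2\delta\leq2$.

Hence $-\sum_i\log(-h_i)$ attains its minimum over $\Omega$ at some $\hat x$. With $u_i=-4/h_i(\hat x)$, stationarity reads $\sum_iu_i\nabla h_i(\hat x)=0$. This shows that $H(u)\hat x$ lies in the range of $B$.

By (\ref{bounds}), $-h_i(\hat x)\leq3+\delta<4$, so $u_i\geq1$. Finally, $\hat x$ minimizes the convex function $\sum_iu_ih_i$ over $\R^n$, and thus
$$-4m=\sum_iu_ih_i(\hat x)\leq\sum_iu_ih_i(x^*)\leq-\delta\sum_iu_i.$$
Therefore $\sum_iu_i\leq4m/\delta\leq2^J$.
\end{proof}

The rational map $u\mapsto H(u)^{-1}B$ can have degree $n$. However, all the $P_i$ are positive semidefinite, so doubling some of the $u_i$ changes $H(u)$ by at most a factor of two. This lets us replace the map by polynomials of low degree.

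Let $\mathcal V=\{1,2,4,\dots,2^{J-1}\}^{\mathcal I}$. For $v\in\mathcal V$ we have $H(v)\succeq\frac12I$. Choose a symmetric matrix $M_v$ with
\begin{equation}\label{prec}
\tfrac14H(v)^{-1}\preceq M_v\preceq\tfrac12H(v)^{-1},
\end{equation}
and define
\begin{equation}\label{Rv}
R_v(u)=\sum_{j=0}^{K-1}\big(I-M_vH(u)\big)^jM_vB.
\end{equation}
The entries of the $n\times(r+p+1)$ matrix $R_v(u)$ are polynomials in $u$ of degree less than $K$.

\begin{theorem}\label{inner}
If $\gamma\geq\phi^*$, then for some $v\in\mathcal V$ the system
\begin{equation}\label{small}
g_i\big(R_v(u)z\big)<2\delta,\qquad i\in\mathcal I,
\end{equation}
has a solution $(u,z)\in\R^{\mathcal I}\times\R^{r+p+1}$.
\end{theorem}
\begin{proof}
Take $\hat x,u,z$ from Lemma \ref{centre}, write $H=H(u)$, and choose $v\in\mathcal V$ with $v\leq u\leq2v$. Then $H(v)\preceq H\preceq2H(v)$, and (\ref{prec}) gives $\frac14H^{-1}\preceq M_v\preceq H^{-1}$. Consequently
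$$\big\|H^{1/2}(I-M_vH)H^{-1/2}\big\|=\big\|I-H^{1/2}M_vH^{1/2}\big\|\leq\tfrac34.$$
Since $Bz=H\hat x$, the sum in (\ref{Rv}) telescopes to $R_v(u)z=\hat x-(I-M_vH)^K\hat x$. We have $\frac12I\preceq H\preceq2^JI$, $\|\hat x\|\leq\sqrt2$ and $(3/4)^5<1/4$. Hence
$$\|R_v(u)z-\hat x\|\leq4^{-J}\,2^{(J+1)/2}\sqrt2\leq2^{-J}\leq\delta/4.$$
Both points lie in the ball of radius $2$, so (\ref{bounds}) yields $g_i(R_v(u)z)\leq g_i(\hat x)+\delta<2\delta$.
\end{proof}

\begin{remark}
The columns of the coefficient matrices of all the $R_v$ span a subspace of dimension at most $(r+p+1)(5J^2)^{p+2}$. By Theorem \ref{inner} with $\gamma=\phi^*$, this subspace contains a $4\delta$-solution. The subspace does not depend on the constants $d_i$, and the bound on its dimension does not depend on $n$.
\end{remark}

\section{Algorithm}\label{s3}

\subsection{Elimination of the outcome variables}
System (\ref{small}) has $r+O(p)$ unknowns, so a general method of real algebraic geometry would put $r$ in the exponent. We avoid this by using the fact that (\ref{small}) is quadratic in $z$. For $\nu\geq1$, let $\Delta={\rm diag}(1,2,\dots,\nu)$ and $\mu(c)=(1,c,\dots,c^{\nu-1})^T$. We denote the adjugate of a matrix by $\adj$.

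\begin{lemma}\label{param}
Let $A_1,\dots,A_m$ be real symmetric $\nu\times\nu$ matrices. If the system $w^TA_iw<0$, $i=1,\dots,m$, has a solution, then it has one of the form
\begin{equation}\label{w}
w=\adj\Big(\sum_{i=1}^mt_iA_i+\sum_{j=0}^ma_j\Delta^j\Big)\sum_{j=1}^mb_j\,\mu(c_j),\qquad(t,a,b,c)\in\R^{4m+1}.
\end{equation}
\end{lemma}
\begin{proof}
Consider the pairs $(s,[t_0:\dots:t_m])\in\C\times\mathbb P^m(\C)$ for which the kernel of
$$t_0I+\sum_{i=1}^mt_i(sA_i+\Delta^i)$$
has dimension greater than $m$. They form a Zariski closed set. Since projective space is complete, the projection of this set to $\C$ is Zariski closed as well. The projection does not contain $s=0$, because a nonzero polynomial of degree at most $m$ vanishes at no more than $m$ of the points $1,\dots,\nu$. It is therefore finite.

Choose a real $s>0$ outside this finite set and put $\tilde A_i=A_i+\Delta^i/s$. If $s$ is large, the open cone $\{w:w^T\tilde A_iw<0,~i=1,\dots,m\}$ is nonempty. All its points solve the original system, because $\Delta\succ0$. On this cone the function
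$$\|w\|^2-\sum_{i=1}^m\log(-w^T\tilde A_iw)$$
tends to $+\infty$ at the boundary and at infinity, so it has a minimizer $\hat w$. Stationarity gives $S\hat w=0$, where $S=I+\sum_it_i\tilde A_i$ and $t_i=-1/(\hat w^T\tilde A_i\hat w)$. By the choice of $s$, $\dim\ker S\leq m$.

Let $\Pi$ be the orthogonal projection onto $\ker S$. The vectors $\mu(c)$, $c\in\R$, span $\R^\nu$, so at most $m$ of their projections span $\ker S$. Hence $\hat w=\Pi e$ for some $e=\sum_{j=1}^mb_j\mu(c_j)$. As $S$ is symmetric, $\tau(S+\tau I)^{-1}e\to\Pi e=\hat w$ when $\tau\downarrow0$. For small $\tau>0$, the vector $\tau(S+\tau I)^{-1}e$ therefore satisfies the strict inequalities, and so does its nonzero multiple $\adj(S+\tau I)e$. The latter has the form (\ref{w}).
\end{proof}

Now take $\nu=r+p+2$ and $w=(z,z_0)\in\R^{r+p+1}\times\R$. Define symmetric $\nu\times\nu$ matrices $A_{v,i}(u)$ by homogenization:
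\begin{equation}\label{hom}
w^TA_{v,i}(u)w=z_0^2\Big(g_i\big(R_v(u)z/z_0\big)-2\delta\Big),\qquad i\in\mathcal I.
\end{equation}
For $i=p+1$ this quadratic form is $\frac12\|R_v(u)z\|^2-(\frac12+2\delta)z_0^2$, which can be negative only if $z_0\neq0$. Thus (\ref{small}) is solvable if and only if all the forms (\ref{hom}) are negative at some $(u,w)$.

Let $w_v=w_v(u,t,a,b,c)$ be the vector (\ref{w}) built from the $m$ matrices $A_{v,i}(u)$. By Lemma \ref{param}, applied for each fixed $u$, system (\ref{small}) is solvable if and only if the following system is:
$$({\rm S}_{v,\gamma}):\qquad w_v^TA_{v,i}(u)\,w_v<0,\qquad i\in\mathcal I.$$
It consists of $m$ polynomial inequalities of degree at most $8K\nu$ in $5m+1$ unknowns. We solve it by the following known result.

\begin{lemma}[Basu, Pollack and Roy \cite{BPR}; for the rational point, see Theorem 4.1.2 there and its proof]\label{rag}
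Suppose that $s$ polynomials in $h$ variables are given, with degrees at most $e\geq2$ and integer coefficients of at most $\tau$ bits. In $\tau^{O(1)}((s+h)e)^{O(h)}$ bit operations one can decide whether they are all negative at some point of $\R^h$ and, if so, compute a rational point with this property.
\end{lemma}

\subsection{Multiplier-box algorithm}
\noindent\textbf{Algorithm} (MBA)

\smallskip
\noindent\textbf{Step 0 (Initialization).} Let $\delta$ be the power of two with $\epsilon/8<\delta\leq\epsilon/4$. Set $\underline\gamma=-1-\delta$ and $\overline\gamma=1$.

\smallskip
\noindent\textbf{Step 1 (Inner approximation).} For each $v\in\mathcal V$, take $M_v=\frac12H(v)^{-1}$ and compute the coefficients of $R_v(u)$ and of the $A_{v,i}(u)$. The level $\gamma$ occurs in only one entry of $A_{v,0}$ and is inserted later.

\smallskip
\noindent\textbf{Step 2 (Bisection).} While $\overline\gamma-\underline\gamma>\delta$, let $\gamma$ be a multiple of $\delta$ nearest to $(\underline\gamma+\overline\gamma)/2$, and apply Lemma \ref{rag} to ${\rm S}_{v,\gamma}$ for every $v\in\mathcal V$. If one of these systems is solvable, set $\overline\gamma=\gamma$. Otherwise set $\underline\gamma=\gamma$.

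\smallskip
\noindent\textbf{Step 3 (Recovery).} Find $v\in\mathcal V$ and a rational solution $(u,t,a,b,c)$ of ${\rm S}_{v,\overline\gamma}$. Write $w_v=(z,z_0)$ and output $x=R_v(u)z/z_0$.

\begin{theorem}\label{main}
For every feasible instance of {\rm QCQP} with rational data satisfying (\ref{dc}) and (\ref{norm}), {\rm MBA} outputs a rational $\epsilon$-solution in
$$(p+r+\ell)^{O(p)}\,L^{O(1)}$$
bit operations. The constants in both exponents are absolute.
\end{theorem}
\begin{proof}
By (\ref{norm}), $\phi^*\in[-1,1]$. By Theorem \ref{inner} and Lemma \ref{param}, some system ${\rm S}_{v,\gamma}$ is solvable whenever $\phi^*\leq\gamma\leq1$. Hence, throughout Step 2, we have $\underline\gamma<\phi^*$ and some ${\rm S}_{v,\overline\gamma}$ is solvable. On termination $\overline\gamma<\phi^*+\delta$. By (\ref{hom}), the output satisfies
$$f_0(x)<\overline\gamma+2\delta<\phi^*+3\delta,\qquad f_i(x)<2\delta~~(1\leq i\leq p),\qquad\|x\|^2<1+4\delta.$$
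It is therefore an $\epsilon$-solution.

For the running time, note that $J$ and $K$ are $O(\ell+\log m)$ and that $|\mathcal V|=J^m$. Each $M_v$ is found by one matrix inversion. The polynomial $R_v$ is the $K$th iterate of
\begin{equation}\label{rich}
R^{(0)}=0,\qquad R^{(j+1)}=R^{(j)}+M_v\big(B-H(u)R^{(j)}\big),
\end{equation}
and each iterate has at most $K^m$ coefficient matrices. The entries of $M_v$ and of the data have a common denominator of length polynomial in $L$ and $J$. The coefficients of $R_v$ and $A_{v,i}$ are sums of products of $O(K)$ such matrices, so they too have polynomial length.

The polynomials of ${\rm S}_{v,\gamma}$ have $(K\nu)^{O(m)}$ terms. They can be expanded by evaluation on an integer grid and interpolation. After denominators are cleared, their coefficients have length $(L+K+\nu)^{O(1)}$. By Lemma \ref{rag}, each system is solved in $L^{O(1)}(mK\nu)^{O(m)}$ bit operations. Steps 2 and 3 treat $O(\ell J^m)$ systems, and the bound follows.
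\end{proof}

\begin{corollary}\label{feas}
Suppose also that $f_1,\dots,f_p$ are convex, and that the input includes a rational point $x^\circ$ and a rational $\sigma>0$ with $f_i(x^\circ)\leq-\sigma$ for $i=1,\dots,p+1$. Then a feasible point with objective value at most $\phi^*+\epsilon$ can be computed in $(p+r+\ell+\log(1/\sigma))^{O(p)}L^{O(1)}$ bit operations.
\end{corollary}
\begin{proof}
The ball constraint gives $\sigma\leq1/2$. Let $\theta=2^{-\ell-4}\leq\epsilon/16$, let $x$ be a $\theta\sigma$-solution, and put $x'=(1-\theta)x+\theta x^\circ$. By convexity, $f_i(x')\leq\theta\sigma-\theta\sigma=0$ for $1\leq i\leq p+1$. Since $\|x-x'\|\leq3\theta$, (\ref{bounds}) gives $f_0(x')\leq\phi^*+\theta\sigma+12\theta\leq\phi^*+\epsilon$.
\end{proof}

\begin{corollary}\label{sparse}
Let $Z\geq n$ bound the number of nonzero entries of the data. With a different choice of the $M_v$, Step 1 and the final evaluation of $x$ take
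$$Z\,\epsilon^{-1/2}\,(p+r+\ell)^{O(p)}$$
arithmetic operations, and no $n\times n$ matrix is factorized. The rest of {\rm MBA} works with polynomial systems whose number, degree and number of unknowns are bounded independently of $n$.
\end{corollary}
\begin{proof}
The correctness of MBA uses only property (\ref{prec}) of $M_v$. The spectrum of $H(v)$ lies in $[\frac12,m2^{J-1}]$, and the ratio of these endpoints is $O(m^2/\epsilon)$. The usual Chebyshev construction gives a polynomial $\chi$ of degree $O(m\epsilon^{-1/2})$ with $|1-\lambda\chi(\lambda)|\leq\frac13$ on this interval. Then $M_v=\frac38\chi(H(v))$ satisfies (\ref{prec}), and it can be applied to a vector in $O(Zm\epsilon^{-1/2})$ operations.

For each $v$, recursion (\ref{rich}) applies $M_v$ and the $P_i$ to at most $\nu K^{m+1}$ vectors. The $A_{v,i}$ then require $O(m\nu^2K^{2m})$ evaluations of bilinear forms, each costing $O(Z)$. Summing over the $J^m$ values of $v$ gives the bound, which also covers the evaluation of $R_v(u)z/z_0$.
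\end{proof}

\begin{remark}
If $r$ and $\ell$ are at most a fixed power of $\log L$, the bound of Theorem \ref{main} has the form $\psi(p)L^{O(1)}$, and it is polynomial for $p=O(\log L/\log\log L)$. This covers every fixed $r$ with inverse polynomial accuracy. For fixed $p$ and $r$, the factor $Z\epsilon^{-1/2}$ in Corollary \ref{sparse} is the one known for the trust-region subproblem \cite{HK}. That corollary counts arithmetic operations rather than bit operations.
\end{remark}

\section{Lower bound}\label{s4}
We now show that one negative eigenvalue suffices to force $p$ into the exponent. Complex variables are used as abbreviations for pairs of real variables.

\subsection{Convex constraints that force a curve}
Let $W=\{2,\,-1+2\ii,\,-1-2\ii\}$, so that $|w|^2\leq5$ for $w\in W$. The sides of the triangle with vertex set $W$ lie on the lines $\re w=-1$ and $2\re w\pm3\im w=4$, so the triangle contains the closed unit disc. This gives the following principle.
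\begin{quote}
If an expression is real-affine in $w$ and nonpositive for the three points $w\in W$, then it is nonpositive for every $w$ with $|w|\leq1$.
\end{quote}
We shall choose $w$ depending on the feasible point, so that the expression becomes a sum of squares plus a small error.

For $y\in\R$, let $\zeta(y)=(1+\ii y)/(1-\ii y)=e^{2\ii\arctan y}$. For $(y,t,z)\in\R\times\R\times\C$, define
$$F_w(y,t,z)=5(y^2-t)+|z|^2-1-2\re\Big(\bar w\big((1-\ii y)z-(1+\ii y)\big)\Big).$$

\begin{lemma}\label{F}
For $w\in W$, $F_w$ is a convex quadratic function, and $F_w(y,y^2,\zeta(y))=0$ for all $y$. If $F_w(y,t,z)\leq0$ for all $w\in W$, then
$$|z-\zeta(y)|^2\leq5(t-y^2).$$
\end{lemma}
\begin{proof}
The homogeneous quadratic part of $F_w$ is at least $5y^2+|z|^2-2\sqrt5\,|y||z|\geq0$. The vanishing follows by substitution. For the last claim, apply the principle with $w=1/(1-\ii y)$. Then $|w|\leq1$ and $\bar w((1-\ii y)z-(1+\ii y))=\overline{\zeta(y)}z-1$, so
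$$0\geq F_w(y,t,z)=5(y^2-t)+|z-\zeta(y)|^2.\qedhere$$
\end{proof}

Next let $D\geq2$ be an integer. For $z\in\C$ and $\xi=(\xi_1,\dots,\xi_D)\in\C^D$, with the convention $\xi_0=1$, define
$$G_w(z,\xi)=\sum_{j=0}^{D-1}32^{-j}\Big(|\xi_{j+1}|^2+|\xi_j|^2-2-2\re\big(\bar w(\xi_{j+1}\bar\xi_j-z)\big)\Big).$$
For $|\omega|=1$, write $[\omega]=(\omega,\omega^2,\dots,\omega^D)$.

\begin{lemma}\label{G}
For $w\in W$, $G_w$ is a convex quadratic function, and $G_w(\omega,[\omega])=0$ whenever $|\omega|=1$. If $G_w(z,\xi)\leq0$ for all $w\in W$, then for every $\omega$ with $|\omega|=1$,
$$\max_{1\leq j\leq D}|\xi_j-\omega^j|\leq2^{4D}|z-\omega|^{1/2}.$$
\end{lemma}
\begin{proof}
The variable $z$ enters linearly. The homogeneous quadratic part of the bracket with $j=0$ is $|\xi_1|^2$. For $j\geq1$ we have $2|w||\xi_{j+1}||\xi_j|\leq\frac12|\xi_{j+1}|^2+10|\xi_j|^2$, so the quadratic part of the $j$th bracket is at least $\frac12|\xi_{j+1}|^2-9|\xi_j|^2$. The quadratic part of $G_w$ is therefore at least
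$$\sum_{j=1}^D32^{-(j-1)}\big(\tfrac12-\tfrac9{32}\big)|\xi_j|^2\geq0.$$
Every bracket vanishes at $(\omega,[\omega])$.

For the last claim, apply the principle with $w=\omega$:
$$0\geq G_\omega(z,\xi)=\sum_{j=0}^{D-1}32^{-j}\Big(|\xi_{j+1}-\omega\xi_j|^2-2\re\big(\bar\omega(\omega-z)\big)\Big).$$
Hence $\sum_j32^{-j}|\xi_{j+1}-\omega\xi_j|^2\leq4|z-\omega|$. Since $\xi_0=1$ and $|\omega|=1$, the triangle inequality gives $|\xi_j-\omega^j|\leq2D\cdot32^{D/2}|z-\omega|^{1/2}$. Finally, $2D\cdot32^{D/2}\leq2^{4D}$.
\end{proof}

By Lemma \ref{F}, three convex constraints imply $t-y^2\geq0$, and equality places $z$ on the unit circle. By Lemma \ref{G}, three more constraints then determine $z,z^2,\dots,z^D$. Since $z^D$ is again on the circle, the construction can be repeated without any further negative eigenvalue.

\subsection{Reduction from the clique problem}
Deciding whether a graph on $N$ vertices has a clique of size $k$ is W[1]-hard in $k$ \cite{DF}. Under ETH it cannot be done in time $\psi(k)N^{o(k)}$ for any computable $\psi$ \cite{CHKX}.

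\begin{theorem}\label{hard}
Consider the minimization of $t-y^2$, where $t$ and $y$ are two of $n$ real variables, subject to $p$ convex quadratic inequalities with rational data. Assume that one constraint is a Euclidean ball and that a strictly feasible point is given. It is {\rm W[1]}-hard in $p$ to distinguish between optimal value $0$ and optimal value greater than $2^{-n^2}$. Under {\rm ETH}, this cannot be done in time $\psi(p)L^{o(p)}$ for any computable $\psi$.
\end{theorem}
\begin{proof}
Let a simple graph with vertices $1,\dots,N$ and edge set $E$ be given, together with $k\geq2$. By adding isolated vertices we may assume $N\geq2^k$; this is permitted in a parameterized reduction. Put $D=64N^3$.

\emph{The instance.} Assign to vertex $a$ the point $\alpha_a=\zeta(a/N)=e^{\ii\theta_a}$, whose real and imaginary parts are rational. The angles $\theta_a=2\arctan(a/N)$ lie in $(0,\pi/2]$ and are at least $1/N$ apart. Define a real-affine function on $\C^D$ by
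$$\beta_a(\xi)=4^{-D}\bigg(\binom{2D}{D}+2\sum_{j=1}^D\binom{2D}{D+j}\re\big(\bar\alpha_a^{\,j}\xi_j\big)\bigg).$$
The binomial theorem gives
\begin{equation}\label{bump}
\beta_a([e^{\ii\theta}])=\cos^{2D}\Big(\frac{\theta-\theta_a}2\Big),\qquad|\beta_a(\xi)-\beta_a(\xi')|\leq\max_j|\xi_j-\xi'_j|.
\end{equation}
The variables are $y,t\in\R$, $z_1\in\C$ and $\Xi=(\xi^1,\dots,\xi^k)\in(\C^D)^k$. For $2\leq l\leq k$, the symbol $z_l$ stands for the variable $\xi^{l-1}_D$. Let
$$\Phi(\Xi)=\sum_{l<l'}~\sum_{(a,a'):\,\{a,a'\}\in E}\beta_a(\xi^l)\beta_{a'}(\xi^{l'}),\qquad
\Gamma(\Xi)=N^4\big(\|\Xi\|^2-kD\big)+\binom k2-\frac14-\Phi(\Xi).$$
The instance is
\begin{equation}\label{inst}
\begin{aligned}
\min~&t-y^2\\
{\rm s.t.}~~&F_w(y,t,z_1)\leq0,&&w\in W,\\
&G_w(z_l,\xi^l)\leq0,&&w\in W,~l=1,\dots,k,\\
&\Gamma(\Xi)\leq0,\\
&y^2+t^2+|z_1|^2+\|\Xi\|^2\leq(kD)^2.
\end{aligned}
\end{equation}
It has $n=2kD+4$ real variables and $p=3k+5$ constraints, and it can be written down in time $N^{O(1)}$.

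The sum $\Phi$ has at most $N^4/2$ terms. By (\ref{bump}), the homogeneous quadratic part of each term is at most $\|\Xi\|^2$ in absolute value. Thus $\Gamma$ is convex, and by Lemmas \ref{F} and \ref{G} so are all the other constraints. At the point with $t=1$ and all other variables zero, we have $F_w\leq-2$, $G_w\leq-1$ and $\Gamma\leq-1$, and the ball constraint is strict. By Lemma \ref{F}, the optimal value is nonnegative.

\emph{A clique gives value zero.} Let $a_1,\dots,a_k$ be a clique. Put $\omega_k=\alpha_{a_k}$. For $l=k-1,\dots,1$, choose a $D$th root $\omega_l$ of $\omega_{l+1}$ whose argument is within $\pi/D$ of $\theta_{a_l}$. Then $\omega_1=\zeta(y)$ for some $y$ with $|y|\leq2$. Set $t=y^2$, $z_1=\omega_1$ and $\xi^l=[\omega_l]$.

At this point $z_l=\omega_l$ for all $l$, so every $F_w$ and $G_w$ vanishes. The squared norm is at most $kD+21\leq(kD)^2$. By (\ref{bump}), all terms of $\Phi$ are nonnegative and
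$$\beta_{a_l}(\xi^l)\geq\cos^{2D}\frac{\pi}{2D}\geq1-\frac{\pi^2}{4D}.$$
Hence $\Phi(\Xi)\geq\binom k2(1-5/D)\geq\binom k2-\frac14$. Since $\|\Xi\|^2=kD$, we obtain $\Gamma(\Xi)\leq0$. The point is feasible and has objective value $0$.

\emph{A small value gives a clique.} Suppose that a feasible point has $\eta:=t-y^2\leq2^{-n^2}$. Put $\omega_1=\zeta(y)$, $\omega_{l+1}=\omega_l^D$ and $\hat\Xi=([\omega_1],\dots,[\omega_k])$. Let
$$e_0=|z_1-\omega_1|,\qquad e_l=\max_j|\xi^l_j-\omega_l^j|\quad(1\leq l\leq k).$$
Lemma \ref{F} gives $e_0\leq\sqrt{5\eta}$. Since $|z_l-\omega_l|\leq e_{l-1}$, Lemma \ref{G} gives $e_l\leq2^{4D}e_{l-1}^{1/2}$. By induction, and because $2^{l+1}\leq2N$, $n\geq D$ and $D\geq18N$,
$$e_l\leq2^{8D}\eta^{1/2^{l+1}}\leq2^{8D-D^2/(2N)}\leq2^{-D},\qquad 0\leq l\leq k.$$
In passing from $\hat\Xi$ to $\Xi$, each $|\xi^l_j|^2$ and each term of $\Phi$ changes by at most $3\cdot2^{-D}$. As $\Gamma(\Xi)\leq0$, it follows that
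$$\Gamma(\hat\Xi)\leq3\cdot2^{-D}(N^4kD+N^4)\leq D^32^{-D}<\tfrac12.$$
Since $\|\hat\Xi\|^2=kD$, this means that $\Phi(\hat\Xi)>\binom k2-\frac34$.

Let $\alpha_{a_l}$ be a point nearest to $\omega_l$ among $\alpha_1,\dots,\alpha_N$. Every other $\alpha_a$ is at angular distance at least $1/(2N)$ from $\omega_l$. Using (\ref{bump}) and $\cos s\leq e^{-s^2/2}$ on $[0,\pi/2]$, we get
$$\beta_a([\omega_l])\leq e^{-D/(16N^2)}=e^{-4N},\qquad a\neq a_l.$$
The terms of $\Phi(\hat\Xi)$ with $(a,a')\neq(a_l,a_{l'})$ therefore sum to at most $N^4e^{-4N}<\frac14$. Each remaining term is at most $1$, and there is one for each pair $l<l'$ with $\{a_l,a_{l'}\}\in E$. The number of such pairs thus exceeds $\binom k2-1$, so $a_1,\dots,a_k$ is a clique.

Since $p=3k+5$ and $L=N^{O(1)}$, both assertions follow from \cite{DF,CHKX}.
\end{proof}

\begin{corollary}\label{tight}
Restrict {\rm QCQP} to $r=1$ and convex constraints, and let $\psi$ be any computable function. Unless ${\rm FPT}={\rm W[1]}$, $\epsilon$-solutions cannot be computed in time $\psi(p)(L+\ell)^{O(1)}$. Under {\rm ETH}, they cannot be computed in time $\psi(p)(L+\ell)^{o(p)}$.
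\end{corollary}
\begin{proof}
Divide the variables of (\ref{inst}) by $kD$, so that the ball becomes the unit ball. Dividing the other functions by a suitable integer of size $N^{O(1)}$ gives (\ref{norm}). The strictly feasible point then has margin $\sigma\geq N^{-O(1)}$.

Take an $\epsilon$-solution with $\ell=n^2+O(\log N)$. The convex combination in the proof of Corollary \ref{feas} turns it into a feasible point of (\ref{inst}) whose value exceeds the optimum by at most $2^{-n^2}$. This value is at most $2^{-n^2}$ exactly when the graph has a clique of size $k$.
\end{proof}

\begin{remark}
A translation moves the ball in (\ref{inst}) into the positive orthant and makes the constraints $x\geq0$ redundant. The hard instances then belong to the class studied in \cite{Zhang}, with $r=1$, no other linear constraints, and the Slater condition satisfied.
\end{remark}

\begin{remark}
The construction also has an unconditional consequence. Take any $D\geq2$, replace $\Gamma\leq0$ in (\ref{inst}) by $\re\xi^k_D\geq1$, and replace the squared radius by $kD+3$. By Lemmas \ref{F} and \ref{G}, the global minimizers correspond bijectively to the $y\in[-1,1]$ with $\zeta(y)^{D^k}=1$. So a problem with one negative eigenvalue, $2kD+4$ variables and $3k+5$ convex constraints can have at least $\lfloor D^k/2\rfloor$ isolated global minimizers.
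\end{remark}

\section{Conclusions}\label{s5}
We have studied normalized quadratic programs on a ball, with $p$ further constraints and concave parts of total rank $r$. An $\epsilon$-solution can be computed in $(p+r+\log(1/\epsilon))^{O(p)}L^{O(1)}$ bit operations. The original variables are handled by linear algebra alone, and the non-convex search involves only $O(p)$ unknowns. Under ETH the order of the exponent is optimal, already for convex constraints and one negative eigenvalue.

The two bounds match only up to a constant factor in the exponent, and we have not determined the best constant. The algorithm relies on general methods of real algebraic geometry, and we make no claim about its practical speed. It would be useful to know whether a branch-and-bound method applied to the small systems (\ref{small}) can attain a similar bound.

\end{document}
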